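\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\cP}{{\cal P}}
\newcommand{\cE}{{\cal E}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{{\rm KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent Proof:}{\hfill$\Box$\medskip}

\title{The Price of Log-Linearity:\\ Sharp Limits for Every Selection Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution of $n$ binary variables with only pairwise interactions can be
estimated in Kullback-Leibler distance from polynomially many observations.
We show that the estimate cannot be log-linear unless the model is almost
saturated. Fix any log-linear model of dimension $D$, with arbitrary sufficient
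statistics. Every rule which selects a member of this model from $l$
observations has expected excess risk at least
$\ln(2^n/D)-3\ln l-O(\sqrt{n\ln n})$ for some $2$-factor distribution.
The leading term is sharp. It is attained by keeping $\log_2D$ of the variables
and ignoring the others. In particular, with subexponentially many
observations, interactions of order $0.49n$ do not suffice, and models of order
$o(n)$ are asymptotically no better in the worst case than the uniform
distribution. We also show that an excess risk linear in $n$ occurs with
probability close to one, and that on the square lattice the order of the
triangulated model is necessary up to a constant factor.
\end{abstract}

{\bf Key words:} model selection, exponential family, Ising model,
Markov network, minimax risk, improper learning

\section{INTRODUCTION}

Consider an experimenter who records $n$ binary features and has good reasons to
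believe that they interact only in pairs. She does not know how strong the
interactions are. She would like to summarize her data by a log-linear model
which predicts future observations almost as well as the true distribution
does. She is free to include interactions of higher order, to invent other
sufficient statistics, and to regularize in any way. How large a model does she
need?

The classical criteria of Akaike (1973) and Schwarz (1978) treat such questions
asymptotically. Herrmann and Janzing (2003) asked for a criterion which is
reliable at a given sample size $l$. They bounded the logarithmic risk of a
$k$-factor model by its empirical risk plus a penalty which is, up to
logarithms, $\ln(1/\lambda)\sqrt{h_k/l}$. Here $h_k=O(n^k)$ bounds the VC
dimension and $\lambda$ is a floor for all probabilities. They proposed to choose
both $k$ and $\lambda$ from the data, and argued informally that small
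probabilities should be admitted only for large samples. Other guarantees for
fitted log-linear models also depend on the strength of the interactions, through
bounds on conditional probabilities or on norms of the parameters (Abbeel,
Koller and Ng 2006, Dud\'{\i}k, Phillips and Schapire 2007, Klivans and Meka
2017).

There are reasons to hope that this dependence can be removed. In total
variation distance, $O(n^2)$ observations suffice for pairwise models with
arbitrary interactions (Devroye, Mehrabian and Reddad 2020). For the
logarithmic risk, $O(n^2\ln n)$ observations suffice if the estimate may be any
distribution (Shtarkov 1987, Yang and Barron 1999). On the negative side, Hazan,
Koren and Levy (2014) showed that estimators confined to a misspecified logistic
model suffer from large parameters, and Straszak and Vishnoi (2019) constructed
exponential families in which nearly optimal parameters are exponentially
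large. These obstructions concern one given model. For logistic regression the
obstruction disappears when the estimator may leave the model (Foster et al.\
2018), and one might expect that moving up a few levels in the hierarchy of
$k$-factor models has the same effect.

In this article we show that it does not, and that no other exponential family
of moderate size helps either. We determine the worst-case excess risk, over all
pairwise distributions, of the best rule with values in the best log-linear
model of dimension $D$. For $n^2\le l\le e^{o(n)}$ it equals
\[
\ln\frac{2^n}{D}+o(n)\,.
\]
This value is reached by the crude model which is saturated on $\log_2D$
variables and uniform on the rest. Such partition models approximate
{\it every} distribution equally well (Rauh 2013). Thus, to leading order, the
knowledge that the interactions are pairwise is of no use in designing the
model, although a model of dimension $O(n^2)$ contains the truth exactly.

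The reason is roughly the following. The uniform distribution on the solutions
of a few integer linear equations is a limit of pairwise distributions. It
remains one if a small mass is moved to almost any other point. The data cannot
exclude this, so a good rule has to respect a floor with $\ln(1/\lambda)=O(nl)$.
But a bounded function from a fixed linear space has nearly the same sum over
neighbouring level sets of a random linear form. It can therefore not single out
the solutions. Smoothness of this kind was used in the study of threshold
functions by Goldmann, H{\aa}stad and Razborov (1992), Sherstov (2013), and
Hatami, Hosseini and Lovett (2020). We obtain the sharp version needed here by
drawing the coefficients from a band-limited distribution.

In Section \ref{sec:models} we define the risk of a selection rule, recall the
upper bounds, and derive the floor. Section \ref{sec:forms} collects the facts
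about random linear forms. The central result is proved in Section
\ref{sec:main}. In Section \ref{sec:prob} we show that the failure is typical and
not an effect of rare samples, and in Section \ref{sec:lattice} we turn to Markov
networks on the square lattice.

\section{LOG-LINEAR MODELS}
\label{sec:models}
\subsection{The Excess Risk of a Selection Rule}

Let $\Omega=\{0,1\}^n$ and $N=2^n$. We write $P[f]$ for the mean of a function
$f$ under a distribution $P$, and $U_F$ for the uniform distribution on a set
$F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to counting measure. If $P$
is the true distribution, the risk of $Q$ is $R(Q)=P[-\ln Q]$. It exceeds its
minimum, the entropy $S(P)$, by the Kullback-Leibler distance $\KL(P\|Q)$.

\begin{definition}
Let $L$ be a $D$-dimensional space of real functions on $\Omega$ which contains
the constants. The log-linear model $\cE(L)$ of dimension $D$ consists of all
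strictly positive distributions $Q$ with $\ln Q\in L$. If $L$ is the space of
polynomials of degree at most $k$, we obtain the $k$-factor model $\cP^k$. Its
dimension is $\sum_{j\le k}\binom nj$.
\end{definition}

\begin{definition}
A selection rule for $L$ is any map $\hat Q:\Omega^l\to\cE(L)$. Its worst-case
excess risk is
\[
\rho(\hat Q):=\sup_{P\in\cP^2}\E\,\KL(P\|\hat Q)\,,
\]
where $\hat Q$ is applied to $l$ independent observations from $P$.
We denote by $\rho_n(D,l)$ the infimum of $\rho(\hat Q)$ over all $L$ of dimension
at most $D$ and all rules for $L$.
\end{definition}

\textit{Remark:} A criterion which first chooses one of several models and then
fits it is a rule for the sum of their spaces. A positive reference measure costs
one more dimension. Allowing values in the closure of $\cE(L)$ changes nothing,
since for each such $Q$ and each $\varepsilon>0$ there is $Q'\in\cE(L)$ with
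$Q'\ge e^{-\varepsilon}Q$. Finally, a rule takes finitely many strictly positive
values, so $\E\,\KL(P\|\hat Q)$ is continuous in $P$. The supremum may therefore
be taken over the closure $\overline{\cP^2}$.

\medskip
We call $f:\Omega\to\R$ a {\it code length} if $\sum_xe^{-f(x)}\le1$. A code
length is nonnegative, and by Jensen's inequality
\begin{equation}
\label{eq:kraft}
\sum_{x\in W}f(x)\ge|W|\ln|W|\qquad\text{for every nonempty }W\subset\Omega\,.
\end{equation}

\subsection{What Can Be Achieved}

The next lemma is well known (Shtarkov 1987, Yang and Barron 1999). We include
its short proof.

\begin{lemma}
\label{lem:upper}
Consider a log-linear model on a finite set whose space is spanned by the
constants and $h$ functions with values in $\{0,1\}$. There is an estimator
$\hat P$, with values in the strictly positive distributions, such that
$\E\,\KL(P\|\hat P)\le h\ln(l+2)/(l+1)$ for all $P$ in the model.
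\end{lemma}

\begin{proof}
Let $P^*$ be the distribution on sequences of length $l+1$ which is proportional
to the supremum of the likelihood over the model. The likelihood depends only on
$h$ counts. Each of the at most $(l+2)^h$ vectors of counts contributes at most
$1$ to the normalizing constant. Hence
$\KL(P^{\otimes(l+1)}\|P^*)\le h\ln(l+2)$. Let $\hat P$ be the average over
$i=0,\dots,l$ of the conditional law under $P^*$ of observation $i+1$ given the
first $i$ observations. The chain rule and convexity give the claim.
\end{proof}

Apply this to $\cP^2$, where $h\le n^2$, and let $s=\lfloor\log_2D\rfloor$. Keep
the marginal of $\hat P$ on the first $s$ variables and make the other variables
independent and uniform. This is a rule for the space of all functions of
$x_1,\dots,x_s$. Its excess risk is at most that of $\hat P$ plus $(n-s)\ln2$.
Therefore
\begin{equation}
\label{eq:upper}
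\rho_n(D,l)\le\ln\frac ND+\ln2+\frac{n^2\ln(l+2)}{l+1}\qquad(1\le D\le N)\,.
\end{equation}

\textit{Remark:} Without log-linearity, $O(n^2)$ parameters are enough. There is
an estimator $\tilde P\in\cP^2$ with expected total variation error $O(n/\sqrt l)$
(Devroye, Mehrabian and Reddad 2020). Put $Q=(1-1/l)\tilde P+U_\Omega/l$. Then
$P/Q\le lN$. Since $u\ln u\le(u-1)(1+\ln u)$ for $u\ge1$, the distance $\KL(P\|Q)$
is at most $1+\ln(lN)$ times the total variation distance of $P$ and $Q$. So this
mixture has expected excess risk $O((n+\ln l)\,n/\sqrt l)$.

\subsection{Why a Floor Is Unavoidable}

An integer vector is {\it primitive} if the greatest common divisor of its
entries is $1$.

\begin{lemma}
\label{lem:rare}
Let $A:\Omega\to\Z^r$ be an affine map and let $F=A^{-1}(0)$ be nonempty. Then
$U_F\in\overline{\cP^2}$. If $v=A(y)$ is primitive and $Y$ is either $\{y\}$ or
$A^{-1}(v)$, then
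\[
(1-\delta)U_F+\delta U_Y\in\overline{\cP^2}\qquad\text{for all }0<\delta<1\,.
\]
\end{lemma}

\begin{proof}
For the first claim normalize $\exp(-\beta\|A(x)\|_2^2)$ and let $\beta\to\infty$.
For the second choose $u\in\Z^r$ with $\langle u,v\rangle=1$, and put
\[
j(x)=\langle u,A(x)\rangle\,,\qquad H(x)=\|A(x)-j(x)v\|_2^2+j(x)(j(x)-1)\,.
\]
Since $j$ is integer-valued, $H$ is a nonnegative quadratic polynomial. It
vanishes exactly on $F$, where $j=0$, and on $A^{-1}(v)$, where $j=1$. The Hamming
distance ${\rm dist}(x,y)$ is affine in $x$. Hence the distribution proportional to
\[
\exp\big(-\beta H(x)-\gamma\,j(x)\,{\rm dist}(x,y)-\kappa\,j(x)\big)
\]
lies in $\cP^2$. As $\beta\to\infty$, the remaining weights are $1$ on $F$ and
$e^{-\gamma\,{\rm dist}(x,y)-\kappa}$ on $A^{-1}(v)$. Now take $\gamma=0$ or let
$\gamma\to\infty$, and adjust the mass of $Y$ by $\kappa\in\R$.
\end{proof}

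A sample from $U_F$ could just as well have come from any of these mixtures. This
turns the intuition of Herrmann and Janzing about small probabilities into an
inequality.

\begin{lemma}
\label{lem:floor}
Let $\hat Q$ be a rule for $L$ with $\rho=\rho(\hat Q)\le n$, and let $A$ and $F$
be as in Lemma \ref{lem:rare}. There is a code length $f\in L$ such that
\[
U_F[f]\le\ln|F|+\rho\,,\qquad f(y)\le10nl\quad\text{whenever $A(y)$ is primitive.}
\]
\end{lemma}

\begin{proof}
Let $f(x)$ be the expectation of $-\ln\hat Q(x)$ for a sample from $U_F$. Then
$f\in L$, it is a code length by Jensen's inequality, and the first bound holds
because $U_F\in\overline{\cP^2}$. Let $P=(1-\delta)U_F+\delta U_{\{y\}}$ with
$\delta=1/(l+1)$. We have $P^{\otimes l}\ge(1-\delta)^lU_F^{\otimes l}$, and the
risk under $P$ satisfies $R(\hat Q)\ge-\delta\ln\hat Q(y)\ge0$. By Lemma
\ref{lem:rare},
\[
n+n\ln2\ge\rho+S(P)\ge\E\,R(\hat Q)\ge(1-\delta)^l\delta f(y)\ge\frac{f(y)}{2el}\,.
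\]
The second bound follows since $2e(1+\ln2)<10$.
\end{proof}

\section{THE LIMITS OF LOG-LINEAR LEARNING}

Lemma \ref{lem:floor} reduces the statistical problem to a question about bounded
functions in a linear space. We answer it for a randomly chosen map $A$.

\subsection{Random Linear Forms}
\label{sec:forms}

Let $d\ge1$ and let $M>2d+1$ be odd. We represent $\Z_M$ by the integers between
$-M/2$ and $M/2$. The Fej\'er--Korovkin kernel
\[
\mu(a)=\frac1M\Big|\sum_{\nu=0}^dc_\nu e^{2\pi i\nu a/M}\Big|^2\,,\qquad
c_\nu=\sqrt{\frac2{d+2}}\,\sin\frac{\pi(\nu+1)}{d+2}\,,
\]
is a probability distribution on $\Z_M$ which contains only the frequencies
$-d,\dots,d$. It satisfies
$\E\cos(2\pi a/M)=\sum_{\nu<d}c_\nu c_{\nu+1}=\cos(\pi/(d+2))$. Since
$1-\cos2\pi u\ge8u^2$ for $|u|\le1/2$, we obtain $\E|a|\le M/d$.

\begin{definition}
Let $s\in\{1,2\}$. A random form is a map $T:\Omega\to\Z_M^s$,
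$T(x)=a_0+\sum_{i=1}^na_ix_i$, with independent coefficients
$a_i\sim\mu^{\otimes s}$. It is short if $\sum_{i=1}^n|a_i|<M/2$ in each of the
$s$ coordinates. For $g:\Omega\to\R$ we put
\[
g^T(b):=\sum_{x:\,T(x)=b}g(x)\,,\qquad b\in\Z_M^s\,.
\]
\end{definition}

By Markov's inequality $T$ is short with probability at least $1-2sn/d$. If $T$
is short and $b=T(z)$ is one of its values, the representative of $T(x)-b$ is
$\sum_ia_i(x_i-z_i)$. So $T-b$ is then an affine map into $\Z^s$, to which Lemmas
\ref{lem:rare} and \ref{lem:floor} apply.

Let $\Pi$ be the orthogonal projection of the functions on $\Z_M^s$ onto the
frequencies in $\{-d,\dots,d\}^s$. The function $\Pi g^T$ is a trigonometric
polynomial with at most $(3d)^s$ terms, whose coefficients are bounded by
$\|g\|_1/M^s$. We regard it also as a function on $\R^s$. Then
\begin{equation}
\label{eq:lip}
|\Pi g^T(b+v)-\Pi g^T(b)|\le120\,\Big(\frac dM\Big)^{s+1}\|v\|_\infty\,\|g\|_1\,.
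\end{equation}
The next lemma controls the remaining part of $g^T$.

\begin{lemma}
\label{lem:orth}
(a) If $\psi:\Z_M^s\to\R$ and $\Pi\psi=0$, then the random variables $\psi(T(x))$,
$x\in\Omega$, have mean zero and are pairwise uncorrelated.

(b) Let $V$ be a fixed space of functions on $\Omega$ of dimension at most $D$.
Let $K_b$ be the maximum of $|g^T(b)-\Pi g^T(b)|$ over all $g\in V$ with
$\|g\|_2\le1$. Then $\E\sum_bK_b^2\le D$.
\end{lemma}

\begin{proof}
(a) All translates of $\mu^{\otimes s}$ lie in the range of $\Pi$. Hence
$\E\,\psi(a_i+u)=0$ for every $i$ and every fixed $u$. Averaging over $a_0$ shows
that the means vanish. If $x\ne y$, we may assume that $x_i=1$ and $y_i=0$ for
some $i$. Then $T(y)$ does not involve $a_i$, and averaging over $a_i$ gives
$\E\,\psi(T(x))\psi(T(y))=0$.

(b) Let $\psi_b(u)$ be the entries of the real symmetric projection matrix $I-\Pi$.
Then $\Pi\psi_b=0$, $\sum_b\psi_b(u)^2\le1$, and
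$g^T(b)-\Pi g^T(b)=\sum_xg(x)\psi_b(T(x))$. Part (a) gives
\[
\E\sum_b\big(g^T(b)-\Pi g^T(b)\big)^2=\sum_xg(x)^2\,\E\sum_b\psi_b(T(x))^2\le\|g\|_2^2\,.
\]
Sum this over an orthonormal basis of $V$.
\end{proof}

The floor in Lemma \ref{lem:floor} is available only at points with a primitive
value. We need the classical fact that primitive vectors are evenly spread.

\begin{lemma}
\label{lem:prim}
(a) An axis-parallel rectangle of area $\alpha$ in $[-M/2,M/2]^2$ contains
$6\alpha/\pi^2+O(M\ln M)$ primitive vectors.

(b) Let $\chi$ be the indicator function of the primitive vectors on $\Z_M^2$. If
$d$ is large enough and $M\ge d^5$, then $1/2\le\Pi\chi\le1$.
\end{lemma}

\begin{proof}
The rectangle contains $\alpha/j^2+O(M/j)$ nonzero points of $j\Z^2$ for $j\le M$,
and none for $j>M$. M\"obius inversion gives (a). Integration by parts in both
variables then yields, for $\|\nu\|_\infty\le d$,
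\[
M^{-2}\sum_v\chi(v)e^{-2\pi i\langle\nu,v\rangle/M}
=\frac6{\pi^2}\,{\bf 1}_{\nu=0}+O\Big(\frac{d^2\ln M}M\Big)\,.
\]
Hence $\Pi\chi=6/\pi^2+O(d^4\ln M/M)$.
\end{proof}

An arbitrary space $L$ may contain functions concentrated on very few points.
This is repaired by a reweighting lemma of Cohen et al.\ (2015), for which we
give a direct proof.

\begin{lemma}
\label{lem:weights}
Let $\dim L\le D$ and $\tau>0$. There is $\omega:\Omega\to[0,1]$ such that
$Z=\{x:\omega(x)\ne1\}$ has at most $D/\tau$ elements and
\begin{equation}
\label{eq:flat}
g(x)^2\le\tau\|g\|_2^2\qquad\text{for all $x\in\Omega$ and all }
g\in\omega L:=\{\omega f:f\in L\}\,.
\end{equation}
\end{lemma}

\begin{proof}
Write the elements of $L$ as $x\mapsto\langle u_x,c\rangle$ with $u_x,c\in\R^D$.
For $\varepsilon>0$ and $z\in(-\infty,0]^\Omega$ put
$\Sigma=\varepsilon I+\sum_xe^{z_x}u_xu_x^\top$. The function
$\ln\det\Sigma-\tau\sum_xz_x$ is at least $D\ln\varepsilon+\tau\|z\|_1$, so it
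attains its minimum. Its partial derivatives are $\lambda_x-\tau$ with
$\lambda_x=e^{z_x}u_x^\top\Sigma^{-1}u_x$. At the minimum $\lambda_x\le\tau$, with
equality if $z_x<0$. As $\sum_x\lambda_x\le D$, at most $D/\tau$ of the $z_x$ are
negative. By the Cauchy--Schwarz inequality,
\[
e^{z_x}\langle u_x,c\rangle^2\le\lambda_x\,c^\top\Sigma c
\le\tau\Big(\varepsilon\|c\|_2^2+\sum_ye^{z_y}\langle u_y,c\rangle^2\Big)\,.
\]
Take for $\omega$ a limit point of $e^{z/2}$ as $\varepsilon\to0$.
\end{proof}

Now we show that no function in $\omega L$ can hide on the points where the floor
is not available. We use the matrix Bennett inequality (Tropp 2012, Theorem 6.1)
in the following form. If $X_1,\dots,X_r$ are independent symmetric matrices of
size at most $N$ with $\E X_i=0$, $\|X_i\|\le1$ and
$\|\sum_i\E X_i^2\|\le\sigma^2$, then the largest eigenvalue of $\sum_iX_i$
exceeds $t>0$ with probability at most $N(e\sigma^2/t)^t$.

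\begin{lemma}
\label{lem:hide}
Let $n$ be large enough, $r=\lceil\sqrt{n/\ln n}\,\rceil$ and
$\tau=e^{-8\sqrt{n\ln n}}$, and let $M_1$ be the odd number in
$\{n^{10},n^{10}+1\}$. Assume (\ref{eq:flat}). There are short forms
$T_1,\dots,T_r:\Omega\to\Z_{M_1}^2$ such that for all $b_1,\dots,b_r\in\Z_{M_1}^2$
the set
\[
G=\{x:\ T_i(x)-b_i\text{ is primitive for some }i\}
\]
satisfies $\sum_{x\in G}g(x)^2\ge\|g\|_2^2/4$ for all $g\in\omega L$.
\end{lemma}

\begin{proof}
Choose independent random forms with $d=n^2$. They are all short with probability
at least $1-4r/n$. Put $\psi=\Pi\chi-\chi$. Then $\Pi\psi=0$, and Lemma
\ref{lem:prim} gives $|\psi|\le1$ and $\chi\ge1/2-\psi$.

Let $w_x$ be the orthogonal projection of the indicator of $x$ onto $\omega L$.
Then $\sum_xw_xw_x^\top$ is the identity on $\omega L$, and $\|w_x\|_2^2\le\tau$ by
(\ref{eq:flat}). Fix $b_1,\dots,b_r$ and consider the operators
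\[
X_i=\sum_x\psi(T_i(x)-b_i)\,w_xw_x^\top
\]
on $\omega L$. They are independent and $\|X_i\|\le1$. By Lemma \ref{lem:orth}(a),
applied to a translate of $\psi$, we have $\E X_i=0$ and
\[
\E X_i^2=\sum_x\E\,\psi(T_i(x)-b_i)^2\,\|w_x\|_2^2\,w_xw_x^\top\preceq\tau I\,.
\]
The probability that $\sum_iX_i$ has an eigenvalue above $r/4$ for some choice of
$b_1,\dots,b_r$ is therefore at most
\[
M_1^{2r}N(4e\tau)^{r/4}\le e^{O(\sqrt{n\ln n})}\,2^ne^{-2n}=o(1)\,.
\]
Outside this event, every $g\in\omega L$ satisfies
\[
\sum_{x\in G}g(x)^2\ge\frac1r\sum_i\sum_x\chi(T_i(x)-b_i)\,g(x)^2
\ge\frac12\|g\|_2^2-\frac1r\sum_i\langle g,X_ig\rangle\,,
\]
and the right side is at least $\|g\|_2^2/4$.
\end{proof}

\subsection{The Optimal Risk}
\label{sec:main}

We can now determine how well the best log-linear model of a given size performs.

\begin{theorem}
\label{theo:main}
There is an absolute constant $C$ such that for all $n\ge2$, $l\ge1$ and
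$1\le D\le2^n$
\[
\ln\frac{2^n}D-3\ln l-C\sqrt{n\ln n}\ \le\ \rho_n(D,l)\ \le\
\ln\frac{2^{n+1}}D+\frac{n^2\ln(l+2)}{l+1}\,.
\]
\end{theorem}

\begin{proof}
The upper bound is (\ref{eq:upper}). Let $\hat Q$ be a rule for a space $L$ of
dimension at most $D$, and let $\rho=\rho(\hat Q)$. We may assume that $\rho\le n$
and that the claimed lower bound is positive. For large $C$ the latter implies
that $n$ is large.

Take $r,\tau,M_1$ as in Lemma \ref{lem:hide}, then $\omega$ and $Z$ from Lemma
\ref{lem:weights}, and then $T_1,\dots,T_r$ from Lemma \ref{lem:hide}. Put
\[
B=10nl\,,\qquad d=n^2\,,\qquad\Lambda=2M_1^{2r}/\tau=e^{O(\sqrt{n\ln n})}\,.
\]
Let $M$ be the largest odd integer not exceeding $N/(256B^2\Lambda^2D)$, and let
$J=\lfloor M/(480Bd^2\Lambda)\rfloor$. If $C$ is large enough, then $J\ge1$ and
\begin{equation}
\label{eq:J}
\ln J-5\ge\ln(N/D)-3\ln l-C\sqrt{n\ln n}\,.
\end{equation}

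{\it Choice of the last form.} Let $\Omega_0=\{x:T_i(x)=b_i\text{ for all }i\}$ be
a largest level set of $(T_1,\dots,T_r)$, and let $\Omega_1=\Omega_0\setminus Z$.
Since $|\Omega_0|\ge2N/\Lambda$ and $|Z|\le\Lambda D\le N/\Lambda$, we have
$|\Omega_1|\ge N/\Lambda$. Apply Lemma \ref{lem:orth}(b) to
$V=\{f{\bf 1}_{\Omega_1}:f\in L\}$. By Markov's inequality there is a short form
$T:\Omega\to\Z_M$ with $\sum_bK_b^2\le4D$, and hence $\sum_bK_b\le2\sqrt{DM}$. Put
\[
\Delta_b=\sqrt N\Big(K_b+\frac1J\sum_{j=1}^JK_{b+j}\Big)+\frac{120\,d^2JN}{M^2}\,.
\]
From (\ref{eq:lip}) and $\|g\|_1\le\sqrt N\|g\|_2$ we obtain
\begin{equation}
\label{eq:smooth}
\Big|\frac1J\sum_{j=1}^Jg^T(b+j)-g^T(b)\Big|\le\Delta_b\,\frac{\|g\|_2}{\sqrt N}
\qquad\text{for all }g\in V,\ b\in\Z_M\,.
\end{equation}

{\it Choice of the level.} By the definition of $M$ and $J$,
\[
\sum_b2B\Delta_b\le8B\sqrt{NDM}+\frac{240Bd^2JN}M
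\le\frac N{2\Lambda}+\frac N{2\Lambda}\le|\Omega_1|\,.
\]
So there is $b$ for which $m:=|\{x\in\Omega_1:T(x)=b\}|$ is at least $2B\Delta_b$.
Using the last term of $\Delta_b$ and $J\ge M/(960Bd^2\Lambda)$, we find
\[
m\ge\frac N{4\Lambda M}\ge64B^2\Lambda D\ge n|Z|\,.
\]
Hence $F=\{x\in\Omega_0:T(x)=b\}$ is nonempty and $|F|\le(1+1/n)m$. Since all
forms are short, $F$ is the zero set of the affine map
\[
A=(T_1-b_1,\dots,T_r-b_r,\,T-b):\Omega\to\Z^{2r+1}\,.
\]

{\it Comparison with the neighbouring levels.} Let $f$ be the code length which
Lemma \ref{lem:floor} provides for $A$. On the set $G$ of Lemma \ref{lem:hide} the
vector $A(x)$ is primitive, so $0\le f\le B$ there. Therefore
\[
\|f{\bf 1}_{\Omega_1}\|_2\le\|\omega f\|_2\le2B\sqrt N\,.
\]
Let $W$ be the set of all $x\in\Omega_1$ with $T(x)\in\{b+1,\dots,b+J\}$. We apply
(\ref{eq:smooth}) to ${\bf 1}_{\Omega_1}$ and to $f{\bf 1}_{\Omega_1}$. Since
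$2B\Delta_b\le m$, this gives
\[
|W|\ge\Big(1-\frac1n\Big)Jm\,,\qquad
\sum_{x\in W}f(x)\le J\Big(\sum_{x\in F}f(x)+m\Big)\,.
\]
Together with (\ref{eq:kraft}) and $U_F[f]\le\ln|F|+\rho$ we obtain
\[
\Big(1-\frac1n\Big)\ln|W|\le\Big(1+\frac1n\Big)(\ln|F|+\rho)+1\,.
\]
Each of $\ln|W|$, $\ln|F|$ and $\rho$ is at most $n$. Hence
$\rho\ge\ln(|W|/|F|)-4\ge\ln J-5$, and (\ref{eq:J}) completes the proof.
\end{proof}

A bounded excess risk at polynomial sample size thus requires
$D\ge2^{n-O(\sqrt{n\ln n})}$. For the $k$-factor models we use
$\sum_{j\le\kappa n}\binom nj\le e^{h(\kappa)n}$, where $\kappa\le1/2$ and
$h(\kappa)=-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa)$.

\begin{corollary}
\label{cor:order}
Let $l=e^{o(n)}$ and $0<\kappa<1/2$. Every rule which returns a $k$-factor
distribution with $k\le\kappa n$ has worst-case excess risk at least
$(\ln2-h(\kappa)-o(1))\,n$. If the order is restricted to $o(n)$, the worst-case
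excess risk is at least $(1-o(1))\,n\ln2$.
\end{corollary}

\textit{Remark:} The rule which ignores the data and returns $U_\Omega$ has
worst-case excess risk $n\ln2$. The corollary holds however the order, the floor
and the parameters are chosen from the data. A hierarchical model with an
interaction of order $k$ has dimension at least $2^k$. So the corollary also
covers every criterion which selects among all hierarchical models of dimension at
most $2^{\kappa n}$.

\subsection{Reliability of the Selected Model}
\label{sec:prob}

A large expected risk could in principle be caused by a few unlucky samples. We
now exclude this. Instead of single points we add whole level sets in Lemma
\ref{lem:rare}.

We use the Remez inequality for trigonometric polynomials (Borwein and Erd\'elyi
1995, Theorem 5.1.2). There is an absolute constant $C_0$ such that a real
trigonometric polynomial $p$ of degree at most $d$, with $|p|\le1$ outside a
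fraction $\theta\le1/4$ of its period, satisfies $|p|\le e^{C_0d\theta}$
everywhere. In two variables, with degree at most $d$ in each and
$\theta\le1/16$, the bound becomes $e^{2C_0d\sqrt\theta}$. Indeed, on all but a
fraction $\sqrt\theta$ of the horizontal lines the exceptional fraction is at most
$\sqrt\theta$. We apply the inequality on these lines and then on all vertical
lines.

\begin{lemma}
\label{lem:block}
There is an absolute constant $\theta>0$ such that the following holds for large
$n$. Let $q$ be the largest odd integer not exceeding $2^{n/60}$. There are random
nonempty sets $F,Y_1,\dots,Y_{q^2}\subset\Omega$ with two properties.

(a) $(1-\delta)U_F+\delta U_{Y_i}\in\overline{\cP^2}$ for all $i$ and $0<\delta<1$.

(b) Let $L$ be any fixed space of dimension at most $q$ containing the constants.
With probability at least $1-2/q$, every code length $f\in L$ with
$U_F[f]\le\ln|F|+\frac12\ln q$ satisfies $U_{Y_i}[f]>\sqrt q$ for at least a
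fraction $\theta$ of the indices $i$.
\end{lemma}

\begin{proof}
Let $M=q^3$ and $d=8n$. Since $\ln q\ge n/100$, we can fix $\theta\le1/16$ so small
that $e^{2C_0d\sqrt\theta}\le\sqrt q/2$ for large $n$. Divide $[-M/2,M/2)^2$ into
$q^2$ squares of side $q^2$. By Lemma \ref{lem:prim}(a) the $i$-th square contains
a primitive vector $v_i$. Let $T:\Omega\to\Z_M^2$ be a random form conditioned on
being short, an event of probability at least $1/2$. Let $F=T^{-1}(b)$ be a largest
level set, so that $|F|\ge N/M^2\ge N^{0.9}$. Let $Y_i=T^{-1}(b+v_i)$ if this set is
nonempty, and $Y_i=F$ otherwise. Lemma \ref{lem:rare} gives (a).

For (b) take $\omega$ and $Z$ from Lemma \ref{lem:weights} with $\tau=N^{-1/2}$.
Then $|Z|\le q\sqrt N$. For $g\in\omega L$ we have
$\|g\|_2^2\le\sqrt\tau\,\|g\|_2\|g\|_1$ by (\ref{eq:flat}), and hence
$\|g\|_2\le q^{-15}\|g\|_1$. By Lemma \ref{lem:orth}(b) for $V=\omega L$, with
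conditional probability at least $1-2/q$ all $K_u$, $u\in\Z_M^2$, are at most $q$.
Assume this from now on. With $\bar g:=\|g\|_1/M^2$ we then have
\begin{equation}
\label{eq:high}
|g^T-\Pi g^T|\le q^{-8}\,\bar g\qquad\text{on $\Z_M^2$, for all }g\in\omega L\,.
\end{equation}

Let $f\in L$ be a code length with $U_{Y_i}[f]\le\sqrt q$ for more than a fraction
$1-\theta$ of the indices, and let $g=\omega f\ge0$. For these indices
$0\le g^T(b+v_i)\le\sqrt q\,|F|$, because $F$ is a largest level set. By
(\ref{eq:lip}) and (\ref{eq:high}), the polynomial $p(v)=\Pi g^T(b+v)$ satisfies
\[
|p|\le\sqrt q\,|F|+\big(q^{-8}+120d^3/q\big)\bar g\le\sqrt q\,|F|+\bar g/\sqrt q
\]
on the corresponding squares. The mean of $p$ is $\bar g$. The Remez inequality
therefore gives $\bar g\le q|F|/2+\bar g/2$, that is, $\bar g\le q|F|$. The function
$g=\omega$ obeys the same bound, since $N/M^2\le|F|$. For both functions,
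(\ref{eq:lip}) and (\ref{eq:high}) imply
\[
|g^T(b+v)-g^T(b)|\le\big(2q^{-8}+120d^3/q^2\big)\,q|F|\le|F|/n
\qquad\text{if }\|v\|_\infty\le q\,.
\]
Let $W$ be the set of all $x\notin Z$ with $T(x)-b\in\{1,\dots,q\}\times\{0\}$. Then
\[
|W|\ge q\big(|F|-|Z|-|F|/n\big)-|Z|\ge(1-2/n)\,q|F|
\]
and $\sum_{x\in W}f(x)\le q|F|\,(U_F[f]+1)$. By (\ref{eq:kraft}) we get
$(1-2/n)\ln|W|\le U_F[f]+1$. Hence $U_F[f]\ge\ln|F|+\ln q-4>\ln|F|+\frac12\ln q$.
\end{proof}

The lemma says that an estimate is bad for a fixed fraction of the candidates.
Independent copies raise this fraction close to one.

\begin{theorem}
\label{theo:prob}
For every $\eta>0$ there is $c>0$ such that the following holds for large $n$. If
$\dim L\le e^{cn}$ and $l\le e^{cn}$, then for every rule $\hat Q$ for $L$ there is
$P\in\cP^2$ such that, with probability at least $1-\eta$ over a sample from $P$,
\[
R(\hat Q)>S(P)+cn\,.
\]
\end{theorem}

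\begin{proof}
Fix $t$ with $(1-\theta)^t\le\eta/2$ and put $c=1/(1600t)$. Split the variables into
$t$ blocks of length $\lfloor n/t\rfloor$ and fix the remaining variables at $0$. In
each block $j$ choose sets $F^j$ and $Y^j_i$ independently according to Lemma
\ref{lem:block}. The number $q$ which belongs to this block length satisfies
$e^{cn}\le q^{1/8}$.

For $f\in L$ define a function $f^j$ on block $j$ by averaging $f$ over
$\prod_{j'\ne j}F^{j'}$ and subtracting $\sum_{j'\ne j}\ln|F^{j'}|$. If $f$ is a code
length, then so is $f^j$, by Jensen's inequality. The functions $f^j$ form a space
of dimension at most $\dim L$ which contains the constants and depends only on the
other blocks. So with probability at least $1-2t/q$ the conclusion of Lemma
\ref{lem:block}(b) holds in all blocks. Fix such sets and let $F=\prod_jF^j$.

Put $\delta=q^{-1/4}$. For ${\bf i}=(i_1,\dots,i_t)$ the distribution
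\[
P_{\bf i}=\bigotimes_{j=1}^t\big((1-\delta)U_{F^j}+\delta U_{Y^j_{i_j}}\big)
\]
lies in $\overline{\cP^2}$. It satisfies $P_{\bf i}\ge(1-t\delta)U_F$, and hence
$S(P_{\bf i})\le\ln|F|+t\delta n+\ln2\le\ln|F|+1$. Call $Q=e^{-f}\in\cE(L)$ good for
${\bf i}$ if $\KL(P_{\bf i}\|Q)\le\frac14\ln q$. In this case
\[
P_{\bf i}[f]\le\ln|F|+1+\tfrac14\ln q\le2n\,.
\]
Since $f\ge0$, we get $U_F[f]\le P_{\bf i}[f]/(1-t\delta)\le\ln|F|+\frac12\ln q$.
For every $j$ it follows that
\[
U_{F^j}[f^j]\le\ln|F^j|+\tfrac12\ln q\,,\qquad
U_{Y^j_{i_j}}[f^j]\le\frac{P_{\bf i}[f]}{\delta(1-\delta)^{t-1}}\le\sqrt q\,.
\]
By Lemma \ref{lem:block}(b), each $Q$ is therefore good for at most a fraction
$(1-\theta)^t$ of all ${\bf i}$.

The laws of a sample from $P_{\bf i}$ and of a sample from $U_F$ differ by at most
$lt\delta\le tq^{-1/8}$ in total variation. Averaged over ${\bf i}$, the probability
under $P_{\bf i}$ that $\hat Q$ is good for ${\bf i}$ is thus at most
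$\eta/2+tq^{-1/8}<\eta$. So for some ${\bf i}$ we have
$\KL(P_{\bf i}\|\hat Q)>\frac14\ln q\ge cn$ with probability greater than $1-\eta$.
There are only finitely many samples. By continuity the same holds for every
$P\in\cP^2$ close enough to $P_{\bf i}$.
\end{proof}

\subsection{Markov Networks on the Square Lattice}
\label{sec:lattice}

Log-linear models are often justified by the locality of physical interactions.
The obstruction persists for nearest-neighbour interactions on a known planar
graph. Let ${\cal G}_m$ be the set of strictly positive Gibbs distributions with
nearest-neighbour interactions on the $m\times m$ square lattice, $m\ge2$, with four
states per site.

\begin{corollary}
(a) Every rule with values in a log-linear model of dimension $D$ has worst-case
excess risk at least $\ln(2^m/D)-3\ln l-C\sqrt{m\ln m}$ over ${\cal G}_m$. For the
$k$-factor model, $D$ may be replaced by $\sum_{j\le2k}\binom mj$.

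(b) There is a rule with values in a model of order $m+1$ and dimension at most
$m^24^{m+1}$ whose worst-case excess risk over ${\cal G}_m$ is at most
$32m^4\ln(l+2)/(l+1)$.
\end{corollary}

\begin{proof}
(a) For $x\in\{0,1\}^m$ let $\iota(x)$ be the configuration with the state
$(x_i,x_j)$ at the site $(i,j)$. The image of $\iota$ is described by local
constraints: the first bit is constant along rows, the second is constant along
columns, and they agree on the diagonal. On this image, single-site potentials
realize every quadratic polynomial in $x$. So the image under $\iota$ of every
$2$-factor distribution lies in the closure of ${\cal G}_m$. Given a rule on the
lattice, apply it to the image of the sample and normalize $\hat Q\circ\iota$. This
increases neither the risk nor the dimension, and it turns order $k$ into order at
most $2k$. Now apply Theorem \ref{theo:main}; for $D>2^m$ the claim is trivial.

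(b) Take $\hat P$ from Lemma \ref{lem:upper}, with $h\le32m^2$. Number the sites row
by row. Let $\hat Q$ be the product of the conditional laws under $\hat P$ of each
site given its at most $m$ immediate predecessors. Every $P\in{\cal G}_m$ factorizes
in this way. So $\KL(P\|\hat Q)$ is a sum of $m^2$ conditional Kullback-Leibler
distances, and by the chain rule each of them is at most $\KL(P\|\hat P)$.
\end{proof}

The smallest order which allows a bounded excess risk over ${\cal G}_m$ at
polynomial sample size therefore lies between $(1/4-o(1))\,m$ and $m+1$. It is
proportional to the clique size of the triangulated lattice, although the cliques
of the lattice itself have size two.

\section{CONCLUSION}

We have determined the price of describing pairwise data by a log-linear model.
At any sample size between $n^2$ and $e^{o(n)}$, the best worst-case excess risk in
dimension $D$ is $\ln(2^n/D)+o(n)$. Hence the dependence on a floor or on a norm of
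the parameters in the known guarantees is not a weakness of their proofs. It cannot
be removed by a better penalty, by a higher order below $(1/2-\varepsilon)n$, or by
other sufficient statistics. The difficult distributions have exponentially strong
interactions, as the bound of Herrmann and Janzing shows they must. When such
interactions cannot be excluded, the remedy is to give up log-linearity: mixing with
the uniform distribution achieves what $2^{0.99n}$ log-linear parameters cannot.

Two questions remain open. We do not know the optimal dependence on $l$ when the
sample size is exponential, and we do not know whether interactions of order
$(1/2+\varepsilon)n$ suffice at polynomial sample size.

\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbeel, P., Koller, D. and Ng, A. Y. (2006). Learning factor graphs in polynomial
time and sample complexity. {\it J. Mach. Learn. Res.} 7.

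Akaike, H. (1973). Information theory and an extension of the maximum likelihood
principle. {\it Second International Symposium on Information Theory}.

Borwein, P. and Erd\'elyi, T. (1995). {\it Polynomials and Polynomial
Inequalities}. Springer.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015).
Uniform sampling for matrix approximation. {\it Proc. ITCS}.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of
normal and Ising undirected graphical models. {\it Electron. J. Stat.} 14.

Dud\'{\i}k, M., Phillips, S. J. and Schapire, R. E. (2007). Maximum entropy density
estimation with generalized regularization and an application to species
distribution modeling. {\it J. Mach. Learn. Res.} 8.

Foster, D. J., Kale, S., Luo, H., Mohri, M. and Sridharan, K. (2018). Logistic
regression: the importance of being improper. {\it Proc. COLT}.

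Goldmann, M., H{\aa}stad, J. and Razborov, A. (1992). Majority gates vs.\ general
weighted threshold gates. {\it Comput. Complexity} 2.

Hatami, H., Hosseini, K. and Lovett, S. (2020). Sign rank vs discrepancy.
{\it Proc. CCC}.

Hazan, E., Koren, T. and Levy, K. Y. (2014). Logistic regression: tight bounds for
stochastic and online optimization. {\it Proc. COLT}.

Herrmann, D. J. L. and Janzing, D. (2003). Selection criterion for log-linear models
using statistical learning theory. arXiv preprint.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative
weights. {\it Proc. FOCS}.

Rauh, J. (2013). Optimally approximating exponential families.
{\it Kybernetika} 49.

Schwarz, G. (1978). Estimating the dimension of a model. {\it Ann. Statist.} 6.

Sherstov, A. A. (2013). Optimal bounds for sign-representing the intersection of two
halfspaces by polynomials. {\it Combinatorica} 33.

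Shtarkov, Yu. M. (1987). Universal sequential coding of single messages.
{\it Probl. Inf. Transm.} 23.

Straszak, D. and Vishnoi, N. K. (2019). Maximum entropy distributions: bit
complexity and stability. {\it Proc. COLT}.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices.
{\it Found. Comput. Math.} 12.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates
of convergence. {\it Ann. Statist.} 27.
\par}

\end{document}
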